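# Sharp limits on rare categories in penalized estimating equations for longitudinal ordinal data with a common working correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Yin proved an oracle property for penalized generalized estimating equations (GEE) in the cumulative logit model. Their equations apply one working correlation matrix, common to all subjects, to the indicators of all categories but the last. We determine how small the probability $\varepsilon_n$ of that last category can be. Under bounded-design, growth and nondegeneracy conditions, a consistent sparse solution exists if $n\varepsilon_n^2\to\infty$, and it is jointly asymptotically normal if $n\varepsilon_n^3\to\infty$. Both rates are sharp for every well-conditioned working correlation. We show this in models with at least three common categories, equally rare top categories and a continuous active covariate. There, a solution near the truth exists with probability tending to $1/2$ when $n^{-1}\ll\varepsilon_n\ll n^{-1/2}$. If two or more categories are rare, joint normality fails unless $n\varepsilon_n^3\to\infty$. For the same data with the scale reversed, $n\varepsilon_n\to\infty$ suffices. Finally, in an example with $q+1$ balanced categories, identity working correlation and $q^2\log q=o(n)$, joint normality holds exactly when $q^3/n\to0$.

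**Keywords:** longitudinal ordinal data; penalized generalized estimating equations; rare categories; oracle property; lower bound

**Mathematics Subject Classification:** 62E20, 62F12, 62J12

## 1. Introduction

Ordinal scales in follow-up studies often end in grades that few subjects reach, and those grades can be the ones of most interest (see, for example, [1]). If a grade has probability $\varepsilon$, one expects a sample much larger than $1/\varepsilon$ to be adequate. Whether a given procedure achieves this cannot be decided by a theory in which all probabilities are bounded away from zero.

The GEE method of Liang and Zeger [2] was adapted to categorical responses by Lipsitz et al. [3] and Touloumis et al. [4], among others. Wang [5] allowed the number of covariates to diverge, and Wang et al. [6] obtained the oracle property for penalized GEE. Chen and Yin [7, 8] extended these two results to ordinal responses, with a fixed number of categories whose probabilities stay away from zero. For rare binary outcomes, likelihood methods converge at a rate set by the expected number of events [9], and oracle results are available [10]. Recent work on the nonexistence of estimates for categorical responses concerns separation of the data [11, 12]. We know of no earlier result that determines how rare an ordinal category can be for a GEE.

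This paper answers that question for the equations of Chen and Yin [8]. The probability bounds in their condition (C2) concern the first $q$ of the $q+1$ categories, and the last one is controlled only indirectly. It turns out that the first $q$ probabilities may be almost as small as $1/n$ when the number of active covariates is fixed, whereas the last may not. Consider a bounded design with a continuous active covariate, at least three common categories, nondegenerate dependence, and top categories of probability $\varepsilon_n\gg1/n$ each. For every well-conditioned working correlation we obtain the following conditions (Corollary 1).

| Rare categories | Consistent sparse solution | Joint normality as well |
|---|---|---|
| The last one | iff $n\varepsilon_n^2\to\infty$ | iff $n\varepsilon_n^2\to\infty$ |
| The last two or more | iff $n\varepsilon_n^2\to\infty$ | iff $n\varepsilon_n^3\to\infty$ |
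| Either case, scale reversed | always | always |

Thus the direction in which the scale is coded can raise the required sample size from order $\varepsilon^{-1}$ to order $\varepsilon^{-3}$. The failure does not come from empty cells, since the expected count of every category tends to infinity. To estimate $\varepsilon_n$ accurately, the equations would have to form the sum of the $q$ retained indicators. The main step of the proof shows, through a complex branch point of the variance function, that no common working correlation can do this.

Several other steps use known ideas. Verifying that the oracle estimator solves the penalized equations follows [6, 8], and quadratic growth conditions on the dimension go back to [13, 14]. A limiting probability of $1/2$ is familiar from boundary problems [15]. The contamination of a well-estimated direction by the square of a poorly estimated one is known in problems with several convergence rates [16].

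Section 2 describes the model and the equations. Section 3 states the sufficient conditions and the lower bounds, which are proved in Section 4. Section 5 gives an example with a growing number of categories.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $\operatorname{av}_i$ for $n^{-1}\sum_{i=1}^n$, $\succeq$ for the positive semidefinite order, and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 2. Preliminaries

### 2.1. Estimating equations with a common working correlation

Subjects $i=1,\dots,n$ are independent. At occasions $j=1,\dots,m$ we observe a response $Y_{ij}\in\{1,\dots,q+1\}$ and a nonrandom covariate vector $x_{ij}\in\mathbb R^{p_n}$. The numbers $m$ and $q$ are fixed, except that $q$ grows in Section 5. The marginal model is

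$$\operatorname{logit}\eta_{ijr}=\phi_r+x_{ij}^T\delta,\qquad \eta_{ijr}=\mathrm P(Y_{ij}\le r),\qquad \phi_1<\dots<\phi_q. \tag{2.1}$$

Put $y_{ijr}=I(Y_{ij}=r)$, $\pi_{ijr}=\mathrm Ey_{ijr}$ and $\sigma_{ijr}^2=\pi_{ijr}(1-\pi_{ijr})$. The $qm$-vectors $Y_i$ and $\pi_i$ collect the entries with $r\le q$, and $A_i$ is the diagonal matrix of the corresponding $\sigma^2_{ijr}$. With $\beta=(\phi^T,\delta^T)^T$, the estimating function of [8] is

$$S_n(\beta,R)=\operatorname{av}_i\frac{\partial\pi_i^T}{\partial\beta}A_i^{-1/2}R^{-1}A_i^{-1/2}(Y_i-\pi_i), \tag{2.2}$$

where the positive definite matrix $R$ does not depend on $i$.

The true value $\beta_0$ may depend on $n$. Let $w_r$ be the true probability of category $r$ at $x=0$, and set

$$P_r=w_1+\dots+w_r,\qquad T_r=1-P_r,\qquad b_n=\min_{r\le q}w_r,\qquad \varepsilon=\varepsilon_n=w_{q+1}.$$

When the linear predictors $x_{ij}^T\delta_0$ are bounded, $\pi_{ijr}$ has the same order as $w_r$.

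**Remark 1.** Our lower bounds concern (2.2). They do not cover equations that use the exact multinomial covariance within each occasion, as in [3, 4].

### 2.2. Penalized equations and the oracle property

Suppose that $s=s_n\ge1$ slopes are nonzero. Denote them by $\delta_1$ and their covariates by $z_{ij}$. The active parameter is $\beta_1=(\phi^T,\delta_1^T)^T$, with true value $\beta_{10}$, and $\beta_2$ contains the other slopes.

Given a working correlation $\hat R$, the penalized function $U_n$ is obtained from $S_n(\cdot,\hat R)$ by subtracting $q_{\zeta_n}(|\delta_k|)\operatorname{sign}(\delta_k)$ in each slope coordinate. Here $\operatorname{sign}(0)=0$, and $q_{\zeta_n}$ is the derivative of the SCAD penalty [17], which vanishes beyond $3.7\zeta_n$. We leave the intercepts unpenalized.

Let $\bar R$ be a nonrandom approximation to $\hat R$. At $\beta_0$, put $B_i=\partial\pi_i/\partial\beta_1^T$, $V_i=A_i^{1/2}\bar RA_i^{1/2}$ and

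$$H_n=\sum_iB_i^TV_i^{-1}B_i,\qquad M_n=\sum_iB_i^TV_i^{-1}\operatorname{Cov}(Y_i)V_i^{-1}B_i,\qquad \Sigma_n=H_n^{-1}M_nH_n^{-1}.$$

The conclusions of [8, Theorem 1], with consistency made explicit, are as follows.

(P1) With probability tending to one, the estimated intercepts are finite and increasing, $U_{nk}(\hat\beta)=0$ in all active coordinates, and $|U_{nk}(\hat\beta)|\le\zeta_n/\log n$ in all others.

(P2) $\mathrm P(\hat\beta_2=0)\to1$ and $\|\hat\beta_1-\beta_{10}\|=o_p(1)$.

(P3) $\alpha_n^TM_n^{-1/2}H_n(\hat\beta_1-\beta_{10})\xrightarrow{d}N(0,1)$ for every sequence of unit vectors $\alpha_n$.

Fix $\rho>0$. A *local root for $R$* is a vector $\hat\beta$ with finite increasing intercepts and $\hat\beta_2=0$, at which the active coordinates of $S_n(\cdot,R)$ vanish and

$$\max_{r\le q}\big|\sqrt{\hat w_r/w_r}-1\big|+\|\hat\delta_1-\delta_{10}\|\le\rho. \tag{2.3}$$

This definition does not ask the fitted probability $\hat\varepsilon$ to have the same order as $\varepsilon$.

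## 3. Asymptotic theory with rare categories

We use the following conditions, in which $K$ is a constant.

(A1) $|x_{ijk}|\le K$ and $|x_{ij}^T\delta_0|\le K$. The eigenvalues of $\operatorname{av}_i\sum_j(1,z_{ij}^T)^T(1,z_{ij}^T)$ lie in $[1/K,K]$.

(A2) $w_r\le1-1/K$ for $r=1,\dots,q+1$.

(A3) The eigenvalues of $\bar R$, which may depend on $n$, lie in $[1/K,K]$, and $\|\hat R^{-1}-\bar R^{-1}\|=o_p(s_n^{-1/2})$.

(A4) $s_n^2=o(n)$ and $s_n=o(nb_n)$.

(A5) $\zeta_n=o(\min_k|\delta_{10,k}|)$ and $\{\sqrt{(s_n+\log p_n)/n}+\log p_n/(n\sqrt{b_n})\}\log n=o(\zeta_n)$.

**Theorem 1.** Assume (A1)–(A5).

(1) If $n\varepsilon_n^2\to\infty$, there is an estimator satisfying (P1) and (P2).

(2) If also $n\varepsilon_n^2(\varepsilon_n+w_q)\to\infty$ and $M_n\succeq cH_n$, this estimator satisfies (P3).

The lower bounds hold in every model of the following kind.

(B1) For a fixed $\ell$ with $3\le\ell\le q$, the quantities $s$, $\delta_{10}$ and $\phi_1,\dots,\phi_{\ell-1}$ do not depend on $n$, and $w_{\ell+1}=\dots=w_{q+1}=\varepsilon_n\to0$.

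(B2) The arrays $z_i=(z_{i1},\dots,z_{im})$ lie in the compact support $\mathcal Z$ of a law $\mu$, and their empirical distribution converges weakly to $\mu$. Under $\mu$, some active covariate is continuous in one of two senses:

- it is constant over time and has an atomless conditional law given the other covariates; or
- each of its $m$ values has an atomless conditional law given all other entries of the array.

(B3) For every $i$, the true correlation matrix of $(y_{ijr}:j\le m,\ 2\le r\le q+1)$ has eigenvalues at least $1/K$.

**Remark 2.** Condition (B3) is the eigenvalue requirement in (C4) of [8], imposed on the reversed scale. Under (A1) and (B1) it holds for independent occasions, and for any mixture of laws with the given margins that puts a fixed positive weight on independence. The true correlation may vary between subjects.

For a positive definite $R$, let

$$\tau_n^2(R)=n\varepsilon_n^2(1-\varepsilon_n)^2(\Sigma_n)_{qq},$$

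with $\Sigma_n$ computed from $R$ in place of $\bar R$. Since $\varepsilon=(1+e^{\phi_q})^{-1}$, the sandwich variance of $\hat\varepsilon$ is $\tau_n^2(R)/n$.

**Theorem 2.** Assume (A1), (A3), (B1)–(B3) and $n\varepsilon_n\to\infty$. There are constants $\tau_*,\rho>0$ with the following properties.

(1) For all large $n$, $\tau_n(R)\ge\tau_*$ for every positive definite $R$.

(2) We have
$$\mathrm P(\text{a local root for }\hat R\text{ exists})-\Phi\big(\sqrt n\,\varepsilon_n/\tau_n(\bar R)\big)\to0.$$
In particular, this probability tends to $1/2$ if $n\varepsilon_n^2\to0$.

(3) If $n\varepsilon_n^2=O(1)$, then
$$\liminf_{n\to\infty}\mathrm P\big(\text{no }R\text{ with eigenvalues in }[1/K,K]\text{ has a local root}\big)>0.$$

**Remark 3.** Part (3) covers every data-dependent choice among these matrices. For ill-conditioned matrices we prove only part (1). That part gives $(\Sigma_n)_{qq}\ge\tau_*^2/(n\varepsilon_n^2)$, so (P2) and (P3) remain incompatible when $n\varepsilon_n^2=O(1)$. The eigenvalue bounds in (A3) do not exclude the natural choice. Lemma 6 below, applied to constant functions, shows that they hold for the average true correlation matrix, which is the target of the moment estimator in [5].

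**Theorem 3.** Assume (A1), (A3) and (B1)–(B3) with $\ell<q$. Suppose that $n\varepsilon_n^2\to\infty$ and $n\varepsilon_n^3=O(1)$. For any sequence of local roots for $\hat R$, with $\rho$ as in Theorem 2, the contrast

$$(1-\varepsilon_n)(\hat\phi_q-\phi_q)-2(1-2\varepsilon_n)(\hat\phi_{q-1}-\phi_{q-1}),$$

divided by its standard deviation under $\Sigma_n$, equals

$$Z_{1n}+\frac{c_nZ_{2n}^2+o_p(1)}{\sqrt{n\varepsilon_n^3}}. \tag{3.1}$$

Here $Z_{1n}$ and $Z_{2n}$ each converge in law to $N(0,1)$, and the numbers $c_n$ are bounded away from $0$ and $\infty$. Hence (P3) fails. If $n\varepsilon_n^3\to0$, the coverage of the Wald ellipsoid for $\beta_{10}$ based on $\Sigma_n$ tends to zero.

**Corollary 1.** Assume (A1), (A3), (B1)–(B3), $n\varepsilon_n\to\infty$, and (A5) with $\varepsilon_n$ in place of $b_n$.

(1) An estimator satisfying (P1) and (P2) exists if and only if $n\varepsilon_n^2\to\infty$.

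(2) An estimator satisfying (P1)–(P3) exists if and only if $n\varepsilon_n^2\to\infty$ when $\ell=q$, and if and only if $n\varepsilon_n^3\to\infty$ when $\ell<q$.

(3) If the procedure is applied to the responses $q+2-Y_{ij}$, an estimator satisfying (P1)–(P3) always exists. The sandwich variance of its estimate of $\varepsilon_n$ is $O(\varepsilon_n/n)$.

## 4. Proof of main results

We first change coordinates. Put $u_r=\sqrt{w_r}$ for $r\le q$, and $\theta=(u^T,\delta_1^T)^T$. For an observation with active covariates $z$, write $t=z^T\delta_1$, $\lambda=e^t$ and $d_r=1+(\lambda-1)P_r$, with $P_0=0$. Then $\eta_r=\lambda P_r/d_r$ and

$$\pi_r=u_r^2g_r,\qquad g_r=\frac{\lambda}{d_{r-1}d_r},\qquad \sigma_r=u_rk_r,\qquad k_r=\sqrt{g_r(1-\pi_r)}.$$

The function $\psi_r=2\arcsin(u_r\sqrt{g_r})$ satisfies $\nabla\psi_r=\nabla\pi_r/\sigma_r$.

Consider the compact set where $u_r\ge0$, $\|u\|\le1$, $\max_ru_r^2\le1-1/K$ and $|t|\le K$. On it, $d_r$ and $1-\pi_r$ are bounded away from zero. Therefore $g_r$, $k_r^{\pm1}$ and $\psi_r$ are analytic in $(u,t)$, with bounded derivatives, on a fixed neighbourhood of this set.

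Define $D_i(\theta)=\partial\psi_i/\partial\theta^T$, $e_i(\theta)=A_i^{-1/2}(Y_i-\pi_i)$ and

$$\Psi(\theta,W)=\operatorname{av}_iD_i(\theta)^TWe_i(\theta).$$

For $u_r>0$, this formula remains meaningful slightly beyond $\|u\|=1$. Call $\theta$ *admissible* if $\|u\|<1$. By the chain rule, admissible zeros of $\Psi(\cdot,R^{-1})$ correspond to zeros of the active part of $S_n(\cdot,R)$ with $\beta_2=0$.

From now on, quantities without an argument are evaluated at the true value $\theta_0$. Put $\bar W=\bar R^{-1}$, $\hat W=\hat R^{-1}$ and

$$J(W)=\operatorname{av}_iD_i^TWD_i,\qquad J=J(\bar W),\qquad \xi_i=J^{-1}D_i^T\bar We_i,\qquad h_0=\operatorname{av}_i\xi_i.$$

Let $\Omega=n\operatorname{Cov}\Psi(\theta_0,\bar W)$ and $\Gamma=n\operatorname{Cov}(h_0)=J^{-1}\Omega J^{-1}$. For $h=(v,\omega)\in\mathbb R^q\times\mathbb R^s$, set

$$|h|_i=\|v\|+\max_j|z_{ij}^T\omega|,\qquad \|h\|_*=\max_r|v_r|/u_r+\|\omega\|.$$

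By (A1), $|h|_i\le C\sqrt s\|h\|$ and $\operatorname{av}_i|h|_i^2\le C\|h\|^2$. At $\theta_0+h$, condition (2.3) reads $\|h\|_*\le\rho$, and admissibility means positivity of

$$\hat\varepsilon=\varepsilon+\nu^Th-\|v\|^2,\qquad \nu=(-2u^T,0)^T. \tag{4.1}$$

**Lemma 1.** Under (A1) and (A2), $\|D_ih\|\le C|h|_i$ and $\operatorname{av}_i\|D_ih\|^2\ge c\|h\|^2$. The constants do not depend on $q$.

*Proof.* Let a dot denote differentiation in the direction $h$. Then $|\dot P_r|\le2\|v\|$ and

$$\dot\eta_r=\frac{\lambda}{d_r^2}\big(\dot P_r+P_rT_rz^T\omega\big),\qquad \dot\psi_r=\frac{2g_rv_r+u_r\dot g_r}{k_r}. \tag{4.2}$$

Also $|\dot g_r|\le C(|\dot P_{r-1}|+|\dot P_r|+|z^T\omega|)$. Since $\sum u_r^2\le1$, the upper bound follows.

Next, $|\dot\eta_{ijr}|\le\sum_l\sigma_{ijl}|\dot\psi_{ijl}|\le\|D_ih\|$. By (A1), for every $r$,

$$\dot P_r^2+P_r^2T_r^2\|\omega\|^2\le C\operatorname{av}_i\|D_ih\|^2.$$

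By (A2), the first $r$ with $P_r\ge1/(2K)$ has $T_r\ge1/(2K)$. This bounds $\|\omega\|$ and $\max_r|\dot P_r|$. Solving the second formula in (4.2) for $v_r$ then bounds $\|v\|$. □

**Lemma 2.** Assume (A1) and (A2). Let $W$ be bounded, and let $\max_r|v_r|/u_r$ and $\max_i|h|_i$ be below a small constant. Put $\tilde W=W\operatorname{diag}\{u_r/(u_r+v_r)\}$, with the diagonal repeated over occasions. Then

$$\Psi(\theta_0+h,W)=\Psi(\theta_0,\tilde W)-J(\tilde W)h+\sum_{a,a'}\tilde W_{aa'}\Xi_{aa'}h+\mathrm{Rem}, \tag{4.3}$$

$$\|\mathrm{Rem}\|\le C\big\{\operatorname{av}_i(1+\|e_i\|^2)|h|_i^4\big\}^{1/2}+C\sum_rv_r^2/u_r.$$

Here $a$ and $a'$ range over the $qm$ pairs $(j,r)$, and $\Xi_{aa'}=\operatorname{av}_ie_{ia'}G_{iaa'}$ for nonrandom matrices satisfying $|\alpha^TG_{iaa'}h|\le C|\alpha|_i|h|_i$. In particular, $\|G_{iaa'}\|\le Cs$ and $\mathrm E\|\Xi_{aa'}\|^2\le Cs^2/n$.

*Proof.* For $\theta=\theta_0+h$ and $a=(j,r)$,

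$$e_{ia}(\theta)=\frac{u_r}{u_r+v_r}\left\{\frac{k_{ia}}{k_{ia}(\theta)}e_{ia}-\frac{u_r\{g_{ia}(\theta)-g_{ia}\}+2v_rg_{ia}(\theta)}{k_{ia}(\theta)}-\frac{v_r^2g_{ia}(\theta)}{u_rk_{ia}(\theta)}\right\}. \tag{4.4}$$

The middle fraction equals $(D_ih)_a+O(|h|_i^2)$, and the last is $O(v_r^2/u_r)$. Taylor's formula also gives $D_i(\theta)\alpha=D_i\alpha+O(|\alpha|_i|h|_i)$ and

$$(D_i(\theta)\alpha)_a\,\frac{k_{ia'}}{k_{ia'}(\theta)}=(D_i\alpha)_a+\alpha^TG_{iaa'}h+O(|\alpha|_i|h|_i^2),$$

which defines $G_{iaa'}$. Substitute these expansions in $\alpha^T\Psi$ and apply the Cauchy–Schwarz inequality, using $\operatorname{av}_i|\alpha|_i^2\le C\|\alpha\|^2$. □

**Lemma 3.** Under (A1)–(A4), with probability tending to one, $\Psi(\cdot,\hat W)$ has a zero $\theta_0+h$, not necessarily admissible, such that

$$\|h-h_0\|=o_p(n^{-1/2}),\qquad \|v\|=O_p(n^{-1/2}),\qquad \|h\|=O_p(\sqrt{s/n}).$$

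*Proof.* Each $e_{ia}$ has mean zero and variance one, and $|e_{ia}|\le Cb_n^{-1/2}$. By Lemma 1,

$$\operatorname{av}_i\operatorname{Cov}(\xi_i)\preceq CI,\qquad \|\xi_i\|\le C\sqrt s\|e_i\|\le C\sqrt{s/b_n}=o(\sqrt n).$$

Hence $\mathrm E(\alpha^Th_0)^4\le C\|\alpha\|^4/n^2$. The same bound holds for $h_0-\xi_i/n$, which is independent of $e_i$. Since $|\xi_i/n|_i\le C\sqrt{s/n}$, we obtain

$$\mathrm E\{(1+\|e_i\|^2)|h_0|_i^4\}\le Cs^2/n^2. \tag{4.5}$$

Fix $a,a'$ and write $\Xi h_0=n^{-2}\sum_{i,l}e_{ia'}G_i\xi_l$. Two terms with $i\ne l$ and $i'\neq l'$ are uncorrelated unless $\{i,l\}=\{i',l'\}$. The off-diagonal part therefore has mean square at most

$$2n^{-4}\sum_{i\neq l}\operatorname{tr}\{G_i\operatorname{Cov}(\xi_l)G_i^T\}\le Cs^2/n^2.$$

The diagonal part has mean of norm $O(s/n)$, because $|\mathrm Ee_{ia'}\alpha^TG_i\xi_i|\le Cs|\alpha|_i$. Its total variance is at most $Cs^3/(n^3b_n)=o(s^2/n^2)$. Thus $\|\Xi h_0\|=O_p(s/n)=o_p(n^{-1/2})$.

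Now let $h=h_0+h'$ with $\|h'\|\le n^{-1/2}$. The following bounds are uniform in $h'$:

$$\|v\|=O_p(n^{-1/2}),\qquad \max_i|h|_i=O_p(s/\sqrt n),\qquad \|\tilde W-\bar W\|=o_p(s^{-1/2}),$$

where $\tilde W$ is formed from $\hat W$. Both $\Psi(\theta_0,W)$ and $J(W)h$ are linear in the finitely many entries of $W$, with coefficients of norm $O_p(\sqrt{s/n})$. Replacing $\tilde W$ by $\bar W$ in these terms therefore costs $o_p(n^{-1/2})$. The term $\Xi h'$ is $o_p(n^{-1/2})$, and so is the remainder, by (4.5) and (A4). Consequently,

$$\sup_{\|h'\|\le n^{-1/2}}\big\|h'+J^{-1}\Psi(\theta_0+h_0+h',\hat W)\big\|=o_p(n^{-1/2}).$$

Brouwer's theorem gives a fixed point of the map inside the norm, and this is the required zero. □

**Lemma 4.** Assume (A1) and (A2), with $s$ fixed and $nb_n\to\infty$. For a sufficiently small $\rho$, all zeros $\theta_0+h$ of $\Psi(\cdot,W)$ with $\|h\|_*\le\rho$ satisfy

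$$h=J(W)^{-1}\Psi(\theta_0,W)+o_p(n^{-1/2}),$$

uniformly over these zeros and over symmetric $W$ with eigenvalues in $[1/(2K),2K]$.

*Proof.* The variance of $\operatorname{av}_i\|e_i\|^2$ is $O(1/(nb_n))$, so this average is bounded with probability tending to one. Also $\|\tilde W-W\|\le C\|h\|_*$ and $\|h\|\le\|h\|_*$. At a zero, (4.3) gives

$$\|J(W)h-\Psi(\theta_0,W)\|\le\|h\|_*\{C\|h\|+O_p(n^{-1/2})\}.$$

For small $\rho$, Lemma 1 yields $\|h\|=O_p(n^{-1/2})$. Then $\|h\|_*=O_p((nb_n)^{-1/2})=o_p(1)$, and the same inequality proves the claim. □

The next two lemmas are the core of the lower bounds. Under (B1), $u$ is an analytic function of $\gamma=\sqrt\varepsilon$ near $0$. Let $D(z;\gamma)$ be the matrix $D_i$ for a subject with covariate array $z$. Its entries are power series in $\gamma$ that converge in $C(\mathcal Z)$ for small $|\gamma|$. Let $\mathcal T$ be the linear span of the constant $1$ and all coefficients of these series. Write $\sigma_{jr}^*(z)$ for the standard deviations at $\gamma=0$.

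**Lemma 5.** Assume (B1) and (B2), and fix $j$. If $F_1,F_2,F_\ell\in\mathcal T$ satisfy

$$F_1/\sigma_{j1}^*=F_2/\sigma_{j2}^*=F_\ell/\sigma_{j\ell}^*\qquad\mu\text{-a.s.}, \tag{4.6}$$

then $F_1=0$ $\mu$-a.s.

*Proof.* Condition on everything except the continuous variable that (B2) provides for occasion $j$. Almost surely, (4.6) then holds at uncountably many points of a line on which $t=z_j^T\delta_{10}$ is a coordinate. By analyticity it holds on the whole line. It suffices to prove that $F_1=0$ there.

For $r<\ell$, put $\Lambda_r=e^{\phi_r}$ and $L_r=1+\Lambda_r\lambda$, so that $d_r=T_rL_r$. For $1<r<\ell$, put

$$Q_r=1+2\Lambda_{r-1}\lambda+\Lambda_{r-1}\Lambda_r\lambda^2.$$

Direct calculation gives, up to positive constant factors,

$$\sigma_{j1}^*=\frac{\sqrt\lambda}{L_1},\qquad \sigma_{jr}^*=\frac{\sqrt{\lambda Q_r}}{L_{r-1}L_r}\quad(1<r<\ell),\qquad \sigma_{j\ell}^*=\frac{\sqrt\lambda}{L_{\ell-1}}.$$

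Any other occasion either has constant covariates on the line, or has linear predictor $t+o$ for a constant $o$. In the second case the same formulas hold with $\Lambda_re^o$ in place of $\Lambda_r$.

The discriminant $4\Lambda_{r-1}(\Lambda_{r-1}-\Lambda_r)$ of $Q_r$ is negative. Let $\lambda_*$ be the root of $Q=Q_2$ in the upper half-plane. Join the positive axis to $\lambda_*$ by a path in that half-plane which avoids the other roots of the quadratics of all occasions. Call an algebraic function of $\lambda$ *regular* if it continues holomorphically along this path, including its endpoint. Let $\mathcal N$ be the real span of $L_1^2$ and $L_2^2$.

We claim that every member of $\mathcal T$ equals $F'+tF''$ on the line, where $F'$ and $F''$ both have the form

$$E+\frac{\sqrt\lambda\,N}{L_1L_2\sqrt Q},\qquad E\text{ regular},\quad N\in\mathcal N. \tag{4.7}$$

Each coefficient of an entry of $D$ is a linear combination of partial derivatives of positive order of some $\psi_r(u,t)$ at $\gamma=0$, possibly multiplied by a covariate. Covariates are affine in $t$, so only the derivatives need checking.

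- For $r<\ell$, the function $\psi_r$ does not involve $\gamma$, and only first derivatives occur. By (4.2), they are combinations of $\lambda L_r^{-2}/\sigma_r^*$ and, if $r>1$, of $\lambda L_{r-1}^{-2}/\sigma_r^*$. These are regular unless the quadratic of that category and occasion vanishes at $\lambda_*$. In that case the quadratic equals $Q$, since both are real with constant term $1$. Comparing coefficients identifies its two polynomials $L$ with $L_1$ and $L_2$, which gives the second term of (4.7).
- For $r\ge\ell$, we have $d_r=\lambda$ at $\gamma=0$. Moreover $1-\pi_\ell=\Lambda_{\ell-1}\lambda/L_{\ell-1}$, and $\pi_r=0$ for $r>\ell$. Repeated differentiation of (4.2) shows that all derivatives are polynomials in $\lambda^{\pm1/2}$ and $L_{\ell-1}^{\pm1/2}$. They are therefore regular.

This proves the claim. Since $t=\log\lambda$ is not algebraic, (4.6) holds separately for the parts $F'$ and $F''$. We may thus assume that each $F_r$ has the form (4.7). After absorbing constants, (4.6) becomes

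$$E_1+\frac{L_1N_1}{L_1L_2\sqrt Q}\;=\;\frac{N_2}{Q}+\frac{E_2}{\sqrt Q}\;=\;E_\ell+\frac{L_{\ell-1}N_\ell}{L_1L_2\sqrt Q},$$

with $E_r$ regular and $N_r\in\mathcal N$. Continue these identities along the path and once around $\lambda_*$. This changes the sign of $\sqrt Q$ and nothing else. Hence

$$E_1=N_2/Q,\qquad L_1N_1=L_{\ell-1}N_\ell.$$

The first identity forces $N_2(\lambda_*)=0$, so $N_2$ is a real multiple of $Q$. However, $Q\notin\mathcal N$: the only member of $\mathcal N$ with the same constant and linear terms is $L_1^2$, and $\Lambda_1\ne\Lambda_2$. Thus $N_2=0$ and $E_1=0$.

For the second identity, note that $L_{\ell-1}$ is not proportional to $L_1$, because $\ell\ge3$. So $N_\ell$ vanishes at the root of $L_1$. A member of $\mathcal N$ with this property is a multiple of $L_1^2$. Hence $N_1$ is a multiple of $L_1L_{\ell-1}$. It vanishes at the same root, so it is also a multiple of $L_1^2$, and therefore $N_1=0$. This gives $F_1=0$. □

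**Lemma 6.** Assume (A1) and (B1)–(B3). Let $\mathcal L_n\subset C(\mathcal Z)$ be the span of $1$ and the entries of $D(\cdot;\sqrt{\varepsilon_n})$. For large $n$, it has a basis $(f_l)$ of fixed size that converges uniformly to a linearly independent family. For every $F=\sum_lf_lc_l$ with $c_l\in\mathbb R^{qm}$,

$$\operatorname{av}_i\operatorname{Var}\{F(z_i)^Te_i\}\ge c\sum_l\|c_l\|^2\ge c'\operatorname{av}_i\|F(z_i)\|^2. \tag{4.8}$$

In particular, $\Omega\succeq cI$ under (A3).

*Proof.* Among the spanning power series, choose a maximal family whose Gram determinant in $L^2(\mu)$ is not identically zero in $\gamma$. It is a basis of the span for all small $\gamma\ne0$.

If the determinant vanishes at $0$, some nontrivial constant combination of the family vanishes at $\gamma=0$. Replace one member occurring in that combination by the combination divided by $\gamma$. This preserves the span for $\gamma\ne0$ and lowers the order of the zero of the determinant by two. After finitely many steps, the values at $0$ are linearly independent members of $\mathcal T$. This gives the basis.

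At each occasion the $q+1$ residuals sum to zero. Eliminating the first one and using (B3) gives

$$\operatorname{Var}\{F(z_i)^Te_i\}\ge K^{-1}\sum_{j}\sum_{r\le q}\Big\{F_{jr}(z_i)-\frac{\sigma_{ijr}}{\sigma_{ij1}}F_{j1}(z_i)\Big\}^2.$$

The average of the right side is a quadratic form in $(c_l)$. By (B2), it converges to the corresponding $\mu$-integral at $\gamma=0$. If this limit vanishes at $(c_l)$, Lemma 5 gives $F_{j1}=0$ for every $j$. Then all $F_{jr}$ vanish, and so do all $c_l$. The limit is thus positive definite, which proves the first inequality in (4.8). The second holds because the $f_l$ are bounded.

Finally, take $F=\bar WDh$ and apply Lemma 1 to obtain $h^T\Omega h\ge c\|h\|^2$. □

It remains to return to the intercepts. For an admissible $\theta_0+h$, let

$$\tilde h=(\tilde v,\omega)=\frac{\partial\theta}{\partial\beta_1^T}(\hat\beta_1-\beta_{10}).$$

By the chain rule, (P3) is equivalent to

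$$\sqrt n\,\alpha_n^T\tilde h\big/(\alpha_n^T\Gamma\alpha_n)^{1/2}\xrightarrow{d}N(0,1)\quad\text{for all unit vectors }\alpha_n. \tag{4.9}$$

If $\Omega\succeq cI$, Lindeberg's theorem gives (4.9) with $h_0$ in place of $\tilde h$, because $\max_i\|\xi_i\|=o(\sqrt n)$.

Put $\Delta_r=\hat P_r-P_r$ and $\tilde\Delta_r=P_rT_r(\hat\phi_r-\phi_r)$, both zero for $r=0$. Then

$$2u_r\tilde v_r=\tilde\Delta_r-\tilde\Delta_{r-1},\qquad 2u_rv_r+v_r^2=\Delta_r-\Delta_{r-1}. \tag{4.10}$$

Let $\Delta(P)$ interpolate the points $(P_r,\Delta_r)$ linearly, and set $\kappa(P)=|\Delta(P)|/\{P(1-P)\}$. Let $I_1=\{P_1\}$, $I_r=[P_{r-1},P_r]$ for $r\ge2$, and $\kappa_r=\max_{I_r}\kappa$.

**Lemma 7.** If $|v_r|\le u_r$ and $\kappa_r\le1/2$, then, with an absolute constant $C$,

$$|\hat\phi_r-\phi_r|\le C\kappa_r,\qquad |\tilde v_r-v_r|\le C\Big\{\frac{v_r^2}{u_r}+\kappa_r|v_r|+\frac1{u_r}\int_{I_r}\kappa(P)^2\,dP\Big\}.$$

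*Proof.* We have $\hat\phi_r-\phi_r=\log(1+\Delta_r/P_r)-\log(1-\Delta_r/T_r)$, which gives the first bound. Put $\varphi(P,\Delta)=P\log(1+\Delta/P)-\Delta$. Then $\tilde\Delta_r-\Delta_r=\chi(P_r,\Delta_r)$, where

$$\chi(P,\Delta)=(1-P)\varphi(P,\Delta)-P\varphi(1-P,-\Delta).$$

When $\kappa=|\Delta|/\{P(1-P)\}\le1/2$, we have

$$|\chi|\le C\kappa|\Delta|,\qquad |\partial_\Delta\chi|\le C\kappa,\qquad |\partial_P\chi|\le C\kappa^2.$$

Use the first of these for $r=1$. For $r\ge2$, integrate the other two along the segment from $(P_{r-1},\Delta_{r-1})$ to $(P_r,\Delta_r)$. The result follows from (4.10) and $|\Delta_r-\Delta_{r-1}|\le3u_r|v_r|$. □

**Proof of Theorem 1.** Take the zero from Lemma 3 and set $\hat\beta_2=0$. By (4.1), $\hat\varepsilon=\varepsilon+O_p(n^{-1/2})$. The zero is therefore admissible with probability tending to one.

With probability tending to one, $\|v\|\le\sqrt{b_n}$, so that $|\Delta_r|\le3\sqrt{P_r}\|v\|$. By concavity of the square root, the same bound holds for $\Delta(P)$. Hence

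$$\kappa(P)^2\le O_p(n^{-1})\{P^{-1}+(1-P)^{-2}\}. \tag{4.11}$$

As $nb_n\to\infty$ and $n\varepsilon^2\to\infty$, we get $\max_r\kappa_r=o_p(1)$. Lemmas 3 and 7 now give (P2).

The slope errors are $O_p(\sqrt{s/n})=o_p(\zeta_n)$. By (A5), the penalty vanishes in all active coordinates with probability tending to one.

For an inactive covariate $k$, let $D_{i,k}$ be the vector with entries $x_{ijk}\partial_t\psi_{ijr}$. These entries are bounded, and they change by $O(|h|_i)$ between $\theta_0$ and $\theta_0+h$. By (4.4), uniformly in $k$,

$$U_{nk}(\hat\beta)=\operatorname{av}_iD_{i,k}^T\tilde We_i+O_p(\sqrt{s/n}).$$

Bernstein's inequality and a union bound give

$$\max_{k,a,a'}\big|\operatorname{av}_i(D_{i,k})_ae_{ia'}\big|=O_p\Big(\sqrt{\frac{\log p_n}{n}}+\frac{\log p_n}{n\sqrt{b_n}}\Big).$$

Together with (A5), this proves (P1).

For part (2), integrate (4.11) over $I_r$, $r\geq2$. Using $\log(1+x)\le\sqrt x$ and $w_r\le T_{r-1}$, we find

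$$\frac1{u_r}\int_{I_r}\kappa^2\le\frac{O_p(n^{-1})}{u_r}\Big\{\log\frac{P_r}{P_{r-1}}+\frac{w_r}{T_{r-1}T_r}\Big\}\le O_p(n^{-1})\Big\{\frac1{\sqrt{b_n}}+\frac1{\varepsilon\sqrt{\varepsilon+w_q}}\Big\}.$$

This is $o_p(n^{-1/2})$. Lemmas 3 and 7 give $\|\tilde h-h_0\|=o_p(n^{-1/2})$. The assumption $M_n\succeq cH_n$ means $\Omega\succeq cJ$, so (4.9) follows. □

**Proof of Theorem 2.** Conditions (A2) and (A4) follow from (B1) and $n\varepsilon\to\infty$, after enlarging $K$ if necessary. Take $\rho$ from Lemma 4.

*Proof of (1).* Let $W=R^{-1}$ and $F=WD\,J(W)^{-1}\nu$. By the chain rule,

$$\tau_n^2(R)=\operatorname{av}_i\operatorname{Var}\{F(z_i)^Te_i\}.$$

Whatever $R$ is, the components of $F$ lie in $\mathcal L_n$, and

$$\operatorname{av}_iF(z_i)^TD_i\nu=\|\nu\|^2=4(1-\varepsilon).$$

By the Cauchy–Schwarz inequality, $\operatorname{av}_i\|F(z_i)\|^2\ge c$ with $c$ independent of $R$. Now apply (4.8).

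*Proof of (2).* By Lemma 3, a zero with $\|h\|_*\le\rho$ exists with probability tending to one. By Lemma 4 and (A3), all such zeros satisfy $h=h_0+o_p(n^{-1/2})$. Thus (4.1) gives, uniformly over them,

$$\sqrt n\,\hat\varepsilon=\sqrt n\,\varepsilon+\tau_n(\bar R)Z_{2n}+o_p(1),\qquad Z_{2n}=\frac{\sqrt n\,\nu^Th_0}{\tau_n(\bar R)}\xrightarrow{d}N(0,1). \tag{4.12}$$

A local root exists exactly when one of these zeros has $\hat\varepsilon>0$. Since $\tau_n(\bar R)\ge\tau_*$, the assertion follows.

*Proof of (3).* Expand $D=\sum_lf_lD^{(l)}$ in the basis of Lemma 6. The matrices $D^{(l)}$ are bounded. For a constant $C_1$ to be chosen, put

$$Z^{(l)}=\sqrt n\operatorname{av}_if_l(z_i)e_i,\qquad a^{(l)}=-C_1\operatorname{av}_if_l(z_i)D_i\nu.$$

For every $W$,

$$\sqrt n\,\Psi(\theta_0,W)+C_1J(W)\nu=\sum_lD^{(l)T}W(Z^{(l)}-a^{(l)}).$$

Consider the event $\sum_l\|Z^{(l)}-a^{(l)}\|^2<1$. On it, Lemma 4 and (4.1) give

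$$\sqrt n\,\hat\varepsilon\le\sqrt n\,\varepsilon-C_1\|\nu\|^2+C+o_p(1),$$

simultaneously for all $W$ with eigenvalues in $[1/K,K]$ and all zeros with $\|h\|_*\le\rho$. The constant $C$ does not depend on $C_1$. Since $\sqrt n\varepsilon$ is bounded, a large $C_1$ makes the right side at most $-1+o_p(1)$. None of these zeros is then admissible, outside an event of vanishing probability.

By (4.8), the covariance matrix of $(Z^{(l)})_l$ has eigenvalues bounded away from $0$ and $\infty$. By Lindeberg's theorem, every subsequence has a further subsequence along which this vector has a nondegenerate normal limit. The centres $a^{(l)}$ are bounded, so the probability of the event has positive lower limit. □

**Proof of Theorem 3.** Here $w_q=T_q=\varepsilon$ and $T_{q-1}=2\varepsilon$. By (4.10), the contrast equals $2\tilde v_q/\sqrt\varepsilon$. Its standardized form is $\sqrt n\,\tilde v_q/\sqrt{\Gamma_{qq}}$.

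Write $\hat\varepsilon=\varepsilon(1+X)$ and $\hat w_q=\varepsilon(1+X')$. By (4.12) and Lemma 4,

$$X=\frac{\tau_n(\bar R)Z_{2n}+o_p(1)}{\sqrt n\,\varepsilon}=o_p(1),\qquad X'=\frac{2v_q}{\sqrt\varepsilon}+\frac{v_q^2}{\varepsilon}=O_p\big((n\varepsilon)^{-1/2}\big).$$

If $\hat T_r=T_r(1+x)$ with $T_r\to0$ and $x\to0$, expansion of the logit gives

$$\tilde\Delta_r=-T_rx+\tfrac12T_rx^2\{1+o(1)\}.$$

Apply this with $x=X$ for $r=q$, and with $x=(X+X')/2$ for $r=q-1$. The terms linear in $X$ cancel, leaving

$$2\sqrt\varepsilon\,\tilde v_q=\varepsilon X'+\tfrac14\varepsilon X^2+o_p\big((n\varepsilon)^{-1}\big).$$

Therefore

$$\sqrt n\,\tilde v_q=\sqrt n\,v_q+\frac{\tau_n^2(\bar R)Z_{2n}^2+o_p(1)}{8\sqrt{n\varepsilon^3}}. \tag{4.13}$$

By Lemmas 1 and 6, the eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$. This proves (3.1), with $Z_{1n}=\sqrt n(h_0)_q/\sqrt{\Gamma_{qq}}$ and $c_n=\tau_n^2(\bar R)/(8\sqrt{\Gamma_{qq}})$.

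Along a subsequence, either (3.1) tends to $+\infty$ in probability, or it converges in law to $Z_1+cZ_2^2$ with standard normal $Z_1,Z_2$ and $c>0$. The latter variable has positive mean. Both cases contradict (4.9).

If $n\varepsilon^3\to0$, the whole sequence diverges. So does the Wald statistic, which dominates the square of every standardized contrast. □

**Proof of Corollary 1.** Sufficiency in (1) and (2) follows from Theorem 1 and Lemma 6.

For necessity, note that under (B1) the gaps $\phi_r-\phi_{r-1}$ are bounded away from zero, and that

$$w_r=P_rT_{r-1}\{1-e^{-(\phi_r-\phi_{r-1})}\},\qquad \phi_0=-\infty.$$

Hence (P2) implies $\hat w_r/w_r\to1$ in probability. Since $\zeta_n\to0$, it also implies that the penalty vanishes in the active coordinates with probability tending to one. An estimator satisfying (P1) and (P2) is therefore a local root with probability tending to one. Apply Theorems 2 and 3, along a subsequence if necessary.

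The reversed responses follow (2.1) with intercepts $-\phi_{q+1-r}$ and slope $-\delta$. Their last category has a fixed probability, the new $b_n$ equals $\varepsilon_n$ for large $n$, and (B3) gives $M_n\succeq cH_n$. Theorem 1 applies. The probability $\varepsilon_n$ is now $u_1^2$, so its sandwich variance is $4\varepsilon_n\Gamma_{11}/n=O(\varepsilon_n/n)$. □

**Remark 4.** The restriction $\ell\ge3$ cannot be dropped from Theorem 2(1). Take $\ell=q=m=2$, time-constant covariates, and the correlation matrix whose only nonzero entries above the diagonal are $R_{12}=R_{13}=R_{34}=-1/2$. It is positive definite, and $R\mathbf 1=(0,\frac12,0,\frac12)^T$. At $\varepsilon=0$, the direction $h$ of $u_2$ satisfies $R^{-1}D_ih\propto\mathbf 1$. Since $\sigma_{ij1}=\sigma_{ij2}$ there, we get $\mathbf 1^Te_i=0$ and $Jh\propto\nu$. Hence $\tau_n(R)\to0$.

## 5. An example with a growing number of categories

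Rare top categories arise automatically on a fine scale. In this section $q=q_n\to\infty$ and $w_r=1/(q+1)$ for all $r$. There is one covariate, with a fixed slope $\delta_0\ne0$. It takes the values $-1,0,1$, each with limiting frequency $1/3$. All responses are independent, and $\hat R=\bar R=I$.

**Theorem 4.** In this model, suppose that $q^2\log q=o(n)$. For a sufficiently small $\rho$, a local root exists with probability tending to one. Any sequence of local roots satisfies (P3) if and only if $q^3/n\to0$.

**Remark 5.** Condition (C6) of [8] requires the cube of the active dimension to be $o(n)$. For fixed $q$, Theorem 1 replaces the cube by the square. Theorem 4 shows that the cube is necessary if the dimension is allowed to grow through the intercepts.

*Proof.* We may treat every observation as a subject, so take $m=1$. Lemma 1 applies. Moreover, $\operatorname{Cov}(e_i)\preceq CI$ and $\|\xi_i\|\le C\sqrt q$. Put $\varrho_n=\sqrt{q\log q/n}$. Moment bounds and Bernstein's inequality give

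$$\mathrm E(\alpha^Th_0)^4\le C\|\alpha\|^4/n^2,\qquad \|h_0\|=O_p(\sqrt{q/n}),\qquad \|h_0\|_*=O_p(\varrho_n).$$

Bernstein's inequality also gives

$$\max_{x,r}\Big|n^{-1}\sum_{i:x_i=x}(y_{ir}-\pi_{ir})\Big|\Big/w_r=O_p(\varrho_n). \tag{5.1}$$

*Step 1: linearization.* Here

$$\Psi(\theta,I)=\operatorname{av}_i\sum_{r\le q}\{y_{ir}-\pi_{ir}(\theta)\}\nabla\operatorname{logit}\pi_{ir}(\theta).$$

The function $\operatorname{logit}\pi_r$ is $2\log u_r$ plus a fixed smooth function of $(P_{r-1},P_r,t)$. Put $[h]_r=|v_r|/u_r+\|h\|$, so that

$$[h]_r\le2\|h\|_*,\qquad \sum_rw_r[h]_r^2\le4\|h\|^2.$$

On the set $\|h\|_*\le\rho$, the derivative of $\operatorname{logit}\pi_r$ in directions $\alpha_1,\dots,\alpha_k$, with $1\le k\le3$, is at most $C\prod_l[\alpha_l]_r$ in absolute value. The corresponding derivative of $\pi_r$ is at most $Cw_r\prod_l[\alpha_l]_r$.

By (5.1), the Jacobian of $\Psi$ at $\theta_0$ therefore differs from $-J$ by $O_p(\varrho_n)$ in operator norm. With probability tending to one, the second derivative of $\alpha^T\Psi$ along $h$ is bounded by

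$$C\sum_rw_r[\alpha]_r[h]_r^2\le C\|\alpha\|\|h\|\|h\|_*.$$

Thus, uniformly for $\|h\|_*\le\rho$,

$$\|\Psi(\theta_0+h,I)-J(h_0-h)\|\le\|h\|\{C\|h\|_*+O_p(\varrho_n)\}. \tag{5.2}$$

Note that $\|h\|_*\le\|h_0\|_*+C\sqrt q\|h-h_0\|$. On the ball $\|h-h_0\|\le n^{-1/2}$, the right side of (5.2) is $O_p(q\sqrt{\log q}/n)=o_p(n^{-1/2})$. Brouwer's theorem gives a zero, as in Lemma 3.

For small $\rho$, (5.2) shows that every zero with $\|h\|_*\le\rho$ has $\|h\|\le2\|h_0\|$, with probability tending to one. A second use of (5.2) then gives

$$\|h-h_0\|\le o_p(n^{-1/2})+O_p(q/\sqrt n)\|h-h_0\|.$$

So $\|h-h_0\|=o_p(n^{-1/2})$. By (4.1), $\hat\varepsilon=\varepsilon+\nu^Th_0+o_p(n^{-1/2})$. These zeros are admissible with probability tending to one, because $n\varepsilon^2\to\infty$.

*Step 2: $\Omega\succeq cI$.* Suppose that $h^T\Omega h\to0$ for unit vectors $h$ along a subsequence. At each design point $x$, put $a_{xr}=\dot\pi_{xr}/\sigma_{xr}^2$ and $c_x=\sum_{r\le q}\pi_{xr}a_{xr}$. Then

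$$\sum_{r\le q}\pi_{xr}a_{xr}^2\le C,\qquad \sum_{r\le q}\pi_{xr}(a_{xr}-c_x)^2\le Ch^T\Omega h\to0.$$

Since $\max_r\pi_{xr}\to0$, summation gives $\dot\eta_{xr}=c_x\eta_{xr}+o(1)$, uniformly in $r$. By (4.2),

$$\dot P_r+P_rT_rx\omega=c_xP_r\{1+(e^{x\delta_0}-1)P_r\}+o(1).$$

Taking $r=q$ gives $c_x=\dot P_qe^{-x\delta_0}+o(1)$. Taking $r=\lfloor q/2\rfloor$ then gives

$$4\dot P_r+x\omega=\dot P_q(1+e^{-x\delta_0})+o(1).$$

The second difference over $x=-1,0,1$ forces $\dot P_q\to0$. Hence $c_x\to0$ and $\sum_r\pi_{xr}a_{xr}^2\to0$. It follows that $h^TJh\to0$, which contradicts Lemma 1.

*Step 3: necessity.* If $q^3/n\not\to0$, pass to a subsequence on which $n\varepsilon^3$ is bounded. Steps 1 and 2 give (4.12), the expansion $v_q=(h_0)_q+o_p(n^{-1/2})$, and two-sided bounds on $\Gamma$. Since $w_q=\varepsilon$, the derivation of (4.13) applies without change, and (4.9) fails.

*Step 4: sufficiency.* Let $q^3/n\to0$. Uniformly in $r$, we have $\Delta_r=\alpha_r^Th_0+o_p(n^{-1/2})$ for nonrandom vectors with $\|\alpha_r\|\le2$. By concavity of $P(1-P)$, the maximum of $\kappa$ over $I_r$ is attained at an endpoint. Therefore

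$$\sum_r\kappa_r^4=O_p(n^{-2})\sum_r(P_rT_r)^{-4}=O_p(q^4/n^2)=o_p(1).$$

Lemma 7 gives $|\tilde v_r-v_r|\le C(v_r^2/u_r+u_r\kappa_r^2)$. Summing the squares,

$$\|\tilde h-h\|^2\le C\|h\|_*^2\|h\|^2+\frac Cq\sum_r\kappa_r^4=O_p\Big(\frac{q^2\log q+q^3}{n^2}\Big)=o_p(n^{-1}).$$

Thus $\|\tilde h-h_0\|=o_p(n^{-1/2})$, and (4.9) follows from Step 2 and Lindeberg's theorem. □
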